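# PSP: Learning to Prune Three-Dimensional Convex Hulls with Verifiable Certificates and Entropy Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

A self-improving algorithm trains on inputs from an unknown product distribution and should then run about as fast as the best algorithm designed for that distribution. Such algorithms are known for sorting and for several planar problems. We give, to our knowledge, the first one for convex hulls in three dimensions. PSP (Posterior-Sampled Pruning) predicts which points need no further attention, and discards a point only after finding a witness that it is interior. After $n^\varepsilon$ training inputs and polynomial preprocessing, it outputs a certified hull in expected time $O(\varepsilon^{-1}(n+H^*)+n\log\log n)$, where $H^*$ is the least entropy of a certificate. Every certifying algorithm needs time $\Omega(n+H^*)$, even if it knows the distribution, and with $n^\varepsilon$ training inputs the factor $1/\varepsilon$ is necessary. The main tool is a filter that consults two samples from the posterior of the partly examined input. Its expected search effort is within a constant factor of that of an oracle who knows the hull of all the other points.

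## 1 Introduction

### 1.1 Motivation

Data-driven algorithm design usually competes with the best member of a parametrized family (Gupta and Roughgarden, 2017). The self-improving model of Ailon et al. (2011) asks for more. Item $i$ of each input is drawn independently from its own unknown distribution, and the learner must compete with every comparison-based algorithm tuned to those distributions.

Ailon et al. achieved this for sorting and planar Delaunay triangulations. Clarkson, Mulzer and Seshadhri (2014) treated planar convex hulls, in time $O(\mathrm{OPT}+n\log\log n)$. Three-dimensional hulls remained open. They are dual to envelopes of arbitrary planes, so they are also the most basic case of a question of Cheng and Wong (2021): which surfaces admit a self-improving envelope algorithm?

The difficulty is deciding when to stop examining a point. Suppose most points are spread over a small sphere, and a few distant points enclose that sphere except with probability $\delta$. The right running time is about $n+\delta n\log n$. A fixed region that lies inside the hull with probability $1-\delta/2$ cannot contain the sphere, so pruning must depend on the current input. In general, though, the enclosing points are themselves expensive to identify, and we do not know which points to examine first.

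### 1.2 Our approach

We follow the principle of CASP (Li and Hai, 2026): use predictions to say what can be ignored, and let a sound verifier make the final decision.

Each input point descends a learned tree of nested tetrahedra. Given the tetrahedra reached so far, the input still has a product distribution, and stored training points let us sample from it. We draw two such *ghost* inputs. A point pauses when either ghost predicts that its tetrahedron is interior. It is dismissed only when real points confirm the prediction. Unconfirmed points go on to another round, with ghosts drawn from the updated posterior.

### 1.3 Contributions

1. **A self-improving algorithm in three dimensions.** PSP is optimal up to an additive $O(n\log\log n)$ and a factor $O(1/\varepsilon)$ (Theorem 1). It competes with all certifying algorithms, whatever tests they use.
2. **A constant-competitive filter.** Each point takes part in $O(1)$ rounds in expectation. Each search step is taken with at most a constant times the probability that it is needed (Theorems 2 and 3).
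3. **Certificates pay for the search.** The expected number of needed steps is $O(n+H^*)$ (Theorem 4).
4. **A sample lower bound.** No learner with $n^\varepsilon$ training inputs avoids the factor $1/\varepsilon$ (Theorem 5).

## 2 Related Work

**Self-improving algorithms.** Ailon et al. (2011) introduced the model, together with the method of locating each item in a typical instance by a learned search tree. Their Delaunay algorithm handles points on a paraboloid, where no point can be pruned. Cheng and Wong (2021) treat Voronoi diagrams under mixtures of product distributions. The closest work is Clarkson et al. (2014), from which we take the requirement that interior points come with witnesses. Their algorithms are planar, and their benchmark $\mathrm{OPT}$ is the expected depth of the best linear comparison tree. We obtain a guarantee of the same form one dimension higher and against arbitrary tests, using more storage.

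**Instance-optimal hulls.** Afshani, Barbay and Chan (2017) compute three-dimensional hulls by pruning cells of simplicial partitions, an idea we also use. Their benchmark ignores the order of the input. It is $\Theta(n\log n)$ for points in convex position, even when training reveals the entire hull.

**Learned pruning and posterior sampling.** Alabi et al. (2019) learn to prune repeated computations while allowing occasional errors. Li and Hai (2026) verify every pruning, filter predictions by confidence, and use a fallback to bound the loss so that it can be learned. They study NP-hard optimization, and we carry these three ideas over to running time. The exchangeability of the truth with a posterior sample is the standard tool for analyzing Thompson sampling (Russo and Van Roy, 2014). Measuring progress by the discovery of basis elements comes from Clarkson (1995).

## 3 The PSP Framework

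An input is $P=(p_1,\dots,p_n)$, with independent points $p_i\sim D_i$ in $\mathbb R^3$. We assume only that every plane has $D_i$-measure zero. The machine is a real RAM with $O(\log n)$-bit integer words and no rounding of reals. Logarithms are binary. We fix $\varepsilon\in(0,1]$ and take $n\ge n_0(\varepsilon)$. All hidden constants are absolute. Proofs are in Appendix A.

### 3.1 Certificates and their entropy

**Definition 1 (Certificate).** A certificate for $P$ lists the facets of $\operatorname{conv}(P)$ as triples of indices. For each non-vertex it also lists a *witness*: four other indices whose tetrahedron contains that point.

A certificate can be checked in $O(n)$ time, by testing the witnesses and the convexity of the listed surface (Mehlhorn et al., 1999).

**Definition 2 (Certificate entropy).** $H^*$ is the infimum of the Shannon entropy $H(\Gamma(P))$ over measurable maps $\Gamma$ that assign a certificate to each input in general position.

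**Proposition 1 (Benchmark).** Suppose an algorithm outputs a certificate that is determined by its coins and by the outcomes of arbitrary three-way tests on $P$. Then its expected time is $\Omega(n+H^*)$, even if it knows $D_1,\dots,D_n$.

### 3.2 What is learned

Set $k=\lceil\log^3 n\rceil$ and $g=\lceil\log k\rceil=\Theta(\log\log n)$. A point is *beyond* a facet if it lies strictly on the outer side of the facet's plane. A tetrahedron is beyond a facet if its interior is.

**Lemma 1 (Core).** From one training input we can compute in polynomial time a simplicial polytope $K$ with $O(n/k)$ facets. With probability at least $1-n^{-5}$ over training, a fresh input is *regular* with probability at least $1-n^{-5}$. Regular means that:

- $K$ lies in the interior of $\operatorname{conv}(P)$; and
- $P$ is *light*: at most $ck$ of its points are beyond any one facet of $K$, for an absolute constant $c$.

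Write $V(K)$ for the vertex set of $K$, and $W(p)$ for the number of facets of $K$ that $p$ is beyond. When training succeeds, Lemma 1 gives
$$\sum_i\mathbb E\,W(p_i)=O(n).\tag{1}$$

**Lemma 2 (Search trees).** From $O(n^{\varepsilon/2}\log n)$ training inputs we can compute in polynomial time one tree for each index $i$. Its nodes are tetrahedra, and each internal node is partitioned by its $O(1)$ children. It has at most $n^{\varepsilon/8}$ nodes and depth at most $\Lambda$, where $\Lambda=\Theta(\varepsilon\log n)$ is a multiple of $g$. With probability at least $1-n^{-5}$, for all $i$:

(a) the depth-$d$ nodes whose interiors meet any given plane have total $D_i$-mass at most $(9/10)^d$;

(b) every internal node has mass at least $n^{-\varepsilon/4}/2$;

(c) $p_i$ lies outside the root, or in a leaf of depth less than $\Lambda$, with probability at most $3n^{-\varepsilon/8}$.

The vertices of all these tetrahedra are called *corners*. Put the origin inside $K$, and choose both in general position with respect to the corners. Almost surely, every hull below is then simplicial, and the ray from the origin through a corner meets exactly one of its facets.

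PSP runs for $T=O(\log\log n)$ rounds. For each round $t$ and each $\ell\in\{1,2\}$, take a fresh pool of $\lceil n^{\varepsilon/2}\rceil$ training inputs. At each internal node $\nu$ of tree $i$, store a *ghost* $q^{t,\ell}(\nu)$: the first draw of point $i$ in that pool that falls in $\nu$. For every ghost and every node, also store a facet of $K$ that it is beyond, if there is one.

### 3.3 The algorithm and its guarantee

An index $i$ is in one of three states:

- *active*: it sits at a node $\nu_i$ containing $p_i$;
- *kept*: we know a facet of $K$ that $p_i$ is beyond;
- *dismissed*: $p_i$ is known to lie in the hull of $K$ and the kept points.

Let $C_t$ be the hull of $K$ and the points kept before round $t$. To *resolve* $i$ is to locate $p_i$ relative to $K$ in $O(\log n)$ time, keeping it if it is outside and dismissing it otherwise.

> **Algorithm 1: PSP**
>
> 1. Place every index at its root. Resolve those whose points lie outside the root.
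> 2. For $t=1,\dots,T$:
>    - **Predict.** For $\ell=1,2$, let $G^\ell$ be the hull of $C_t$ and the ghosts $q^{t,\ell}(\nu_j)$ of all active $j$. Let $G^\ell_{-i}$ be the same hull without the ghost of $i$. These bodies stay fixed during the round.
>    - **Filter.** Each active $i$ applies the first applicable rule, repeating only after rule (iv).
>      - (i) If $\nu_i$ is a leaf, resolve $i$.
>      - (ii) If $\nu_i$ is beyond a facet of $K$, keep $i$.
>      - (iii) If $\nu_i\subseteq G^1_{-i}$ or $\nu_i\subseteq G^2_{-i}$, *pause* for this round.
>      - (iv) Otherwise *move*: descend $g$ levels toward $p_i$, stopping early at a leaf.
>    - **Verify.** Dismiss every active $i$ with $\nu_i\subseteq C_{t+1}$.
> 3. Resolve the remaining active indices. Build the hull of $K$ and the kept points, and assemble a certificate.
> 4. Check the certificate. If it is rejected, if an earlier step fails, or if the clock passes $n\log n$ steps, use a worst-case $O(n\log n)$ algorithm.

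**Theorem 1 (Self-improving hulls in three dimensions).** PSP can be trained on at most $n^\varepsilon$ inputs, in polynomial time and space, so that the following hold.

(i) On every input in general position it returns a valid certificate in $O(n\log n)$ time.

(ii) With probability at least $1-1/n$ over training, its expected time on a fresh input is
$$O\!\left(\frac{n+H^*}{\varepsilon}+n\log\log n\right).$$

For fixed $\varepsilon$, this is optimal up to a constant whenever $H^*\ge n\log\log n$, and within a factor $O(\log\log n)$ always.

## 4 Posterior Confidence Filtering

In Sections 4–6, fix a core and trees for which Lemmas 1 and 2 succeed. For the analysis, extend every pool to an infinite sequence and let the rounds continue forever. The proof of Theorem 1 accounts for the difference.

Let $\mathcal F_t$ be the history at the start of round $t$. It consists of the earlier pools, all states and nodes so far, and the coordinates of all inactive points. Define
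$$C^*_{-i}=\operatorname{conv}\big(K\cup\{p_j:j\ne i\}\big).$$

**Lemma 3 (Posterior).** Given $\mathcal F_t$, the active points are independent with laws $D_j(\cdot\mid\nu_j)$. If $i$ is active, then given $\mathcal F_t$ and $p_i$, the bodies $C^*_{-i},G^1_{-i},G^2_{-i}$ are independent and identically distributed.

**Theorem 2 (Uniform progress).** There is an absolute constant $R$ such that, for all $i$ and $t$,
$$\Pr[i\text{ is active at the start of round }t+R\mid\mathcal F_t,p_i]\le 5/6.$$
In particular, from any history, $i$ is active for at most $6R$ more rounds in expectation.

**Definition 3 (Needed node).** An internal node $\nu$ on the path of $p_i$ is *needed* if it is not beyond a facet of $K$ and $\nu\not\subseteq C^*_{-i}$.

An oracle who knew $C^*_{-i}$ could stop at the first node that is not needed.

**Theorem 3 (Competitive filtering).** For every internal node $\nu$ on the path of $p_i$,
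$$\Pr[i\text{ ever moves from }\nu\mid p_i]\le 12R\,\Pr[\nu\text{ is needed}\mid p_i].$$

**Remark 1 (Why two ghosts).** The posterior probability $u_t$ that a node is needed is a martingale. Two ghosts both leave the node uncovered with probability $u_t^2$, and these squares sum to $O(u_1)$ in expectation over the active rounds. With one ghost, the same calculation gives only $O(u_1\log(2/u_1))$.

## 5 Charging the Search to Certificates

A certificate names indices, whereas the search cost depends on coordinates. The next lemma connects the two. It allows a decoder to use the coordinates of a few named points, at the price of a constant factor.

**Lemma 4 (Decoding with free coordinates).** Let $Y$ be a discrete function of $P$. Suppose each value $y$ specifies, for every $i$, a set $N_i(y)$ of at most three indices other than $i$. Let $U_i$ be a measurable region determined by $Y$ and $(p_j)_{j\in N_i(Y)}$, with $p_i\in U_i$ almost surely. Then
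$$\sum_i\mathbb E\log\frac1{D_i(U_i)}\le16\,H(Y).$$

**Theorem 4 (Certificates pay for the search).** Let $X_i$ be the number of needed nodes on the path of $p_i$. Then $\sum_i\mathbb E X_i=O(n+H^*)$.

## 6 Instantiation in Three Dimensions

It remains to build the hulls and run the containment tests without spending $\log n$ time per point. We use three classical results.

- A polytope with $N$ vertices can be preprocessed in $O(N)$ time for $O(\log N)$-time ray shooting (Dobkin and Kirkpatrick, 1990). Shooting from a vertex gives four vertices whose hull contains a given interior point.
- Two polytopes of total size $N$ can be intersected in $O(N)$ time (Chazelle, 1992). By polarity, the hull of their union takes the same time when both contain the origin in their interiors.
- Suppose $s$ points are inserted in random order into a polytope of constant size. Give each facet that ever appears a weight of one plus the number of these points beyond it. The expected total weight is $O(1+s\log(2+s))$ (Clarkson and Shor, 1989).

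**Lemma 5 (Hulls from hints).** Let $S$ be a light set of at most $n$ points, each given with a facet of $K$ that it is beyond. Then $\operatorname{conv}(K\cup S)$ can be built in expected time $O(n+g\sum_{p\in S}W(p))$. Each non-vertex in $S$ receives a witness from $S\cup V(K)$.

**Lemma 6 (Batched corner location).** A polynomial-size table, computed from the corners during training, supports the following. Given $C=\operatorname{conv}(K\cup S)$, with $S$ light and $|S|\le n$, we can preprocess $C$ in expected time $O(n)$. For any batch of $b$ corners, we can then find the facets of $C$ met by their rays in expected time $O(bg+n/\log n)$.

A tetrahedron lies in $C$ exactly when none of its four corners is beyond the facet met by its ray. Lemma 6 therefore implements the containment tests.

**Lemma 7 (Leaving one ghost out).** For each $\ell$, a ray query to any $G^\ell_{-i}$ reduces to at most two ray queries among seven fixed polytopes. Each of the seven is the hull of $C_t$ and a subset of the ghosts. One is $G^\ell$, and the other subsets can be found from it in $O(n)$ time.

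## 7 Learnability and Its Limits

### 7.1 Bounded loss and the number of samples

The preceding bounds average over the ghost pools. The fallback confines the running time to a range of ratio $O(\log n)$. As in Li and Hai (2026), this boundedness makes a good predictor cheap to select.

**Proposition 2 (Selection).** Suppose a training procedure produces algorithms whose running times always lie between $n$ and $O(n\log n)$, with mean at most $\tau$ over training and input. Then $O(\log n)$ independent trainings and $O(\log^2n)$ further inputs yield, with probability at least $1-1/n$, an algorithm of expected time at most $8\tau$.

**Theorem 5 (Sample lower bound).** Let $1\le m\le n$. Suppose a learner uses $m$ training inputs and produces an algorithm as in Proposition 1. Then there is a product distribution with $H^*\le n\log(2m)$ on which its expected time is $\Omega(n\log n)$. For $m=\lfloor n^\varepsilon\rfloor$, this is $\Omega((n+H^*)/\varepsilon)$.

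### 7.2 Discussion and limitations

Theorem 1 falls short of exact optimality by the additive term $n\log\log n$, and we do not know whether this term is necessary. The table of Lemma 6 takes $O(n^6)$ space, whereas the algorithms of Ailon et al. and Clarkson et al. use $O(n^{1+\varepsilon})$. It is the only stored structure that exceeds that bound. As in the planar work, the benchmark consists of algorithms that output witnesses. The constants are large, and we make no empirical claims.

## 8 Conclusion

Convex hulls in three dimensions admit a self-improving algorithm whose expected time matches the entropy of the best certificate, up to a constant factor and $O(\log\log n)$ per point. Posterior samples decide where to stop searching, and real witnesses decide what to discard. Removing the additive term, reducing the storage, and allowing dependent points remain open.

## Appendix A. Proofs

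### A.1 Proof of Proposition 1

Fix the coins. The sequences of test outcomes form a ternary prefix code that determines a certificate. Their expected length is therefore at least $H^*/\log3$. Writing the output takes time $\Omega(n)$. ∎

### A.2 Proof of Lemma 1

We use the shallow cutting lemma (Matoušek, 1992; Chan and Tsakalidis, 2016) in its dual form:

> For a set $Q$ of $n$ points in $\mathbb R^3$, one can compute in polynomial time $O(n/k)$ open halfspaces, each containing $O(k)$ points of $Q$, whose union contains every open halfspace with at most $k$ points of $Q$.

To obtain this from the usual statement about vertical prisms, split the normal directions according to the six faces of a cube. For each face, clip the prisms to the corresponding square and dualize their vertices.

Apply this to the training input $Q$, and let $K_0$ be the complement of the union. It is a convex polyhedron contained in $\operatorname{conv}(Q)$. The closures of any four of the halfspaces miss some point of $Q$, so Helly's theorem shows that $K_0$ has an interior point.

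Move each vertex of $K_0$ by a small generic displacement into its interior, and let $K$ be the hull of the moved vertices. For small enough displacements, each facet plane of $K$ is close enough to a facet plane of $K_0$ to have only $O(k)$ points of $Q$ beyond it.

We claim that, with probability at least $1-n^{-10}$ over $(P,Q)$, every open halfspace $h$ satisfies
$$|P\cap h|\le2|Q\cap h|+k/2,\qquad |Q\cap h|\le2|P\cap h|+k/2.\tag{2}$$
Condition on the unordered pairs $\{p_i,q_i\}$. Halfspaces cut out $O(n^3)$ subsets of these $2n$ points. For a subset of size $s$, the difference between the two counts is a sum of at most $s$ independent signs. A violation of (2) requires $s>k/2$ and a difference exceeding $s/3$. By Hoeffding's inequality this has probability at most $2e^{-k/36}$. A union bound proves the claim.

The first inequality in (2) makes $P$ light. An open halfspace that meets $K_0$ contains more than $k$ points of $Q$, so by the second inequality it contains a point of $P$. Hence $K_0\subseteq\operatorname{conv}(P)$, and $P$ is regular. Markov's inequality over $Q$ completes the proof. ∎

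### A.3 Proof of Lemma 2

For any $s$ points in $\mathbb R^3$, one can find in polynomial time three planes such that each open octant contains at most $s/8$ of the points (Yao et al., 1989). In general position, each open octant then contains at least $s/8-9$ points.

Three planes cut a tetrahedron into pieces that can be triangulated with at most $\Delta$ tetrahedra in total, for a constant $\Delta\ge2$. Let $\Lambda$ be the largest multiple of $g$ with $\Delta^{\Lambda+1}\le n^{\varepsilon/8}$, and let $M=\lceil n^{\varepsilon/2}\rceil$.

The root of tree $i$ is a tetrahedron containing $M$ draws from $D_i$. At each depth less than $\Lambda$, take $M$ fresh draws. If a node receives at least $Mn^{-\varepsilon/4}$ of them, cut it by an eight-partition of those points and triangulate. Otherwise make it a leaf.

Chernoff bounds and uniform convergence for classes of constant VC dimension give the following statements. Their total failure probability is $\operatorname{poly}(n)\exp(-n^{\Omega(\varepsilon)})$.

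- The mass outside the root is at most $n^{-\varepsilon/8}$.
- Every split node has mass at least $n^{-\varepsilon/4}/2$, and each of its octants has conditional mass at least $1/10$.
- Every leaf of depth less than $\Lambda$ has mass at most $2n^{-\varepsilon/4}$.

These imply (b) and (c). Three lines cut a plane into at most seven regions, so any plane misses an open octant of each split node. The mass of the nodes it crosses therefore shrinks by a factor of at most $9/10$ per level, which gives (a). ∎

### A.4 Proof of Lemma 3

The first claim holds for $t=1$. Assume it for $t$, and condition also on the two pools of round $t$, which are independent of $P$ and $\mathcal F_t$.

The walk of index $j$ now depends only on $p_j$. For each node $\nu$ at which it can pause, it pauses there exactly when $p_j\in\nu$. Revealing the outcomes of the walks, and the coordinates of the newly inactive points, thus leaves the paused points independent with the stated laws. The verification step selects indices using only revealed information. Revealing their coordinates does not affect the remaining points.

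Given $\mathcal F_t$, the two ghost tuples are independent draws from this same product law. Every inactive point lies in $C_t$. So if $i$ is active, $C^*_{-i}$ is the hull of $C_t$ and the other active points. None of the three bodies involves $p_i$, and the second claim follows. ∎

### A.5 Proof of Theorem 2

Write $\mathcal G_r=\sigma(\mathcal F_r,p_i)$ and $C^*=C^*_{-i}$. Assume $i$ is active at the start of round $t$.

**Step 1: reaching an interior node.** Consider the current node of $i$ and the nodes it would reach by repeated moves. For a body $C$, let $\operatorname{stop}(C)$ be the first of them that is a leaf, is beyond a facet of $K$, or lies in $C$.

The walk ends at the earlier of $\operatorname{stop}(G^1_{-i})$ and $\operatorname{stop}(G^2_{-i})$. By Lemma 3, with probability at least $1/3$ the node $\operatorname{stop}(C^*)$ is no later than both. If $i$ pauses in that case, its node lies in $C^*$.

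Put $s=t+1$. Let $\nu$ be the node of $i$ at the start of round $s$, and let $E=\{\nu\subseteq C^*\}$. We have shown
$$\Pr[i\text{ active at }s,\ \text{not }E\mid\mathcal G_t]\le2/3.\tag{3}$$

**Step 2: finding its witnesses.** For each corner $z$ of $\nu$, let $B_z$ be the set of input points among the vertices of the facet of $C^*$ met by the ray through $z$. Call a round *productive* if a point of $\bigcup_zB_z$ becomes kept in it. At most 12 rounds are productive.

Let $e_r=\Pr[E\mid\mathcal G_r]$. We claim that if $i$ is active at the start of a round $r\ge s$, then
$$\Pr[r\text{ is productive}\mid\mathcal G_r]\ge e_r^3/27.\tag{4}$$

The current node of $i$ lies in $\nu$ and was not dismissed in round $r-1$. Hence some corner $z$ of $\nu$ is outside $C_r$. Fix the first such corner, and let $\lambda(C)=\max\{\lambda:\lambda z\in C\}$.

Condition on $\mathcal G_r$ and on an input $P$ satisfying $E$. Let $\varphi$ be the conditional probability that the first ghost hull of round $r$ satisfies
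$$\nu\subseteq G^1_{-i}\quad\text{and}\quad\lambda(G^1_{-i})\le\lambda(C^*).\tag{5}$$
Under (5) we have $G^1=G^1_{-i}$, because the ghost of $i$ lies in $\nu$.

Since $\lambda(C^*)\ge1$, the point $y=\lambda(C^*)z$ is outside $C_r$. It is a convex combination of points of $C_r$ and active points of $B_z$, so some active point has positive weight. If all active points of $B_z$ were interior to $G^1$, then $y$ would be interior too, contradicting (5). Almost surely no active point lies on the boundary of $G^1$. Thus (5) implies that an active point of $B_z$ is outside $G^1$.

As $|B_z|\le3$, one particular active point $p_j\in B_z$ is outside $G^1$ with probability at least $\varphi/3$. The two ghost hulls are conditionally independent and identically distributed, so $p_j$ is outside both with probability at least $\varphi^2/9$. In that case $j$ cannot pause, and it is kept because $p_j\notin K$.

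Finally, $\mathbb E[\mathbf 1_E\,\varphi^2\mid\mathcal G_r]$ is the probability that $C^*,G^1_{-i},G^2_{-i}$ all contain $\nu$ and that $C^*$ attains the largest value of $\lambda$ among them. By Lemma 3 this is at least $e_r^3/3$. This proves (4).

**Step 3: summing.** Let $I_r$ indicate that $i$ is active at the start of round $r$. By (4),
$$\sum_{r\ge s}\mathbb E[I_re_r^3\mid\mathcal G_s]\le27\cdot12=324.$$
Put $R_0=324\cdot6^3$ and $a=\Pr[E,\ I_{s+R_0}=1\mid\mathcal G_s]$. For each $s\le r<s+R_0$, we have $a\le\mathbb E[I_re_r\mid\mathcal G_s]$, so Jensen's inequality gives $a^3\le\mathbb E[I_re_r^3\mid\mathcal G_s]$. Summing gives $R_0a^3\le324$, that is, $a\le1/6$.

Together with (3), this proves the theorem with $R=R_0+1$. ∎

### A.6 Proof of Theorem 3

If $\nu$ is beyond a facet of $K$, no move starts there. Otherwise put $u_t=\Pr[\nu\not\subseteq C^*_{-i}\mid\mathcal G_t]$, which is a martingale with values in $[0,1]$.

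A move from $\nu$ in round $t$ requires that $i$ be active and that neither $G^1_{-i}$ nor $G^2_{-i}$ contain $\nu$. By Lemma 3, its conditional probability is at most $I_tu_t^2$.

Fix $x\in(0,1)$. By the maximal inequality, the martingale ever exceeds $x$ with probability at most $u_1/x$. From the first such round onward, $i$ is active for at most $6R$ rounds in expectation, by Theorem 2. Conditionally on $\mathcal G_1$, it follows that
$$\mathbb E\sum_tI_tu_t^2=\int_0^1 2x\;\mathbb E\,\#\{t:I_t=1,\ u_t>x\}\,dx\le\int_0^12x\cdot\frac{6Ru_1}{x}\,dx=12Ru_1.$$
Now take the expectation given $p_i$. ∎

### A.7 Proof of Lemma 4

Fix $J\subseteq[n]$, and let $I(y)=\{i\notin J:N_i(y)\subseteq J\}$. Given $p_J=(p_j)_{j\in J}$ and a value $y$, the regions $U_i$ with $i\in I(y)$ are fixed. Independence gives
$$\Pr[Y=y\mid p_J]\le\prod_{i\in I(y)}D_i(U_i).$$
Consequently,
$$H(Y)\ge H(Y\mid p_J)\ge\mathbb E\sum_{i\in I(Y)}\log\frac1{D_i(U_i)}.$$
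Average over a uniformly random $J$ independent of $P$. Every term is nonnegative, and given $P$, each $i$ belongs to $I(Y)$ with probability at least $1/16$. ∎

### A.8 Proof of Theorem 4

Fix a certificate map $\Gamma$. Let $X'_i=X_i$ if $P$ is regular, and $X'_i=0$ otherwise. This changes the expected sum by at most $n\Lambda n^{-5}$.

The needed nodes form an initial segment of the path of $p_i$. Suppose $X'_i\ge1$, and let $\nu$ be the last needed node, which has depth $X'_i-1$. We show that the interior of $\nu$ meets one of at most six planes, each determined by at most three other points named by $\Gamma(P)$.

*If $p_i$ is not a vertex,* its witness tetrahedron lies in $C^*_{-i}$ and contains $p_i$ in its interior. It does not contain $\nu$, so one of its four face planes crosses $\nu$.

*If $p_i$ is a vertex,* let $\{i,a,b\}$ be the first listed facet containing it. Project along the line $p_ap_b$. The line becomes a point $x$ outside the image of $K$. The cone from $x$ over that image is an intersection of two halfplanes. The facet's plane misses $K$, so the image of $p_i$ lies outside this cone. Hence $p_i$ is on the outer side of one of the two planes through $p_a,p_b$ that support $K$.

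The outer normal of a supporting plane is a nonnegative combination of three facet normals at a touching vertex. Its outer halfspace is therefore covered by the outer halfspaces of those three facets. So $p_i$ is beyond one of six facets of $K$ determined by $p_a$ and $p_b$. As $\nu$ is not beyond that facet, the facet's plane crosses $\nu$.

Let $Y$ consist of $\Gamma(P)$ and, for each $i$, the number $X'_i$ and the choice of plane. Elias's gamma code for $X'_i+1$, with three more bits for the plane, gives
$$H(Y)\le H(\Gamma(P))+\sum_i\mathbb E\big[2\log(X'_i+1)+4\big].$$
Let $U_i$ be the union of the depth-$(X'_i-1)$ nodes crossed by the chosen plane, or $\mathbb R^3$ if $X'_i=0$. Then $p_i\in U_i$, and $D_i(U_i)\le(9/10)^{X'_i-1}$ by Lemma 2(a). With $\kappa=\log(10/9)$, Lemma 4 yields
$$\kappa\sum_i\mathbb E[X'_i-1]\le16H(\Gamma(P))+\sum_i\mathbb E\big[32\log(X'_i+1)+64\big].$$
Use $32\log(x+1)\le\kappa x/2+O(1)$, rearrange, and take the infimum over $\Gamma$. ∎

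### A.9 Proof of Lemma 5

**Construction.** Start from $K$ and insert $S$ in random order. Each waiting point holds a pointer to one facet that it is beyond. The facets that a point is beyond are connected in the facet adjacency graph. To insert $a$, find its facets by graph search and replace them with the cone from $a$ over their boundary.

If this destroys the pointer of a waiting point $p$, search the old facets that $p$ is beyond, and stop at the first one that survives. If none survives, the search has listed them all. Any new facet that $p$ is beyond must then share its base edge with a listed facet, because its outer halfspace is covered by those of the two old facets at that edge. Test these new facets.

If $p$ is beyond none of them, it has become interior. The ray from $a$ through $p$ enters the old hull through a listed facet, and that facet together with $a$ is a witness. Likewise, an old vertex that disappears lies in the hull of $a$ and its old neighbors. Carathéodory elimination finds its witness in time linear in its degree.

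The total time is $O(n)$ plus a constant times the total weight of all facets that ever appear, with weights as in Section 6.

**Analysis.** At each vertex $v$ of $K$, triangulate the normal cone in a zigzag, so that each incident facet normal belongs to at most three pieces. Each piece $\sigma$ is spanned by the normals of three facets. Let $V_\sigma$ be the vertices of these facets, and let $S_\sigma$ be the points of $S$ beyond at least one of them. There are $O(n/k)$ pieces, and
$$|S_\sigma|\le3ck,\qquad\sum_\sigma|S_\sigma|\le9\sum_{p\in S}W(p).$$

For nonzero $\theta\in\sigma$, every point $x$ of $S\setminus S_\sigma$ or $V(K)\setminus V_\sigma$ satisfies $\langle\theta,x\rangle<\langle\theta,v\rangle$. So a facet of the construction with outer normal in $\sigma$ has its vertices in $V_\sigma\cup S_\sigma$, and has only points of $S_\sigma$ beyond it. It therefore appears, with the same weight, when $S_\sigma$ alone is inserted into $\operatorname{conv}(V_\sigma)$ in the induced random order.

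By the Clarkson–Shor bound, these facets have expected total weight $O(1+g|S_\sigma|)$. Sum over $\sigma$. ∎

### A.10 Proof of Lemma 6

**The table.** Let $Z$ be the set of corners, so $|Z|\le4n^{1+\varepsilon/8}$. The cyclic order of $Z$ around the axis from the origin to a point $a$ is determined by the signs of $\det(a,z,z')$ for $z,z'\in Z$. These signs are constant on each cell of an arrangement of $O(|Z|^2)$ great circles. For each of its $O(|Z|^4)$ cells, store the cyclic order and the rank of every corner. Add an $O(\log n)$-time point location structure for the arrangement. For each corner, also store the facet of $K$ met by its ray.

**Thinning $C$.** Build the standard ray-shooting structure for $C$. For each vertex of $K$, mark at most four vertices of $C$ whose hull contains it. This takes $O(n)$ time and marks $O(n/k)$ vertices.

Next run the Dobkin–Kirkpatrick thinning process, never removing a marked vertex. Suppose the current polytope has $N$ vertices, at most a quarter of them marked. At least half have degree at most 11, so we can remove an independent set of at least $N/48$ unmarked vertices of such degree.

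After $O(g)$ levels and $O(n)$ total time, we reach a polytope $C'\supseteq K$ with $O(n/k)$ vertices. Each hole has constant size, so the facet met by a ray can be followed from $C'$ back to $C$ in $O(g)$ time.

**From $K$ to $C'$.** We use a history structure with angular search (see Mulmuley, 1994). Insert the $w=O(n/k)$ vertices of $C'$ that belong to $S$ into $K$, in random order. For each destroyed facet, record the point that destroyed it. For each inserted point, record its fan of new facets.

A query starts at the facet of $K$ met by its ray. If its current facet was destroyed by $a$, its next facet is the one in the fan of $a$ whose angular interval, around the axis through $a$, contains the query.

Consider a fixed corner whose ray meets the facet $f$ of $K$. Its facet changes at insertion $j$ only if the $j$th point is one of the three vertices of the resulting facet. Given the set of the first $j$ points, this has probability at most $3/j$. It is impossible unless one of those points is beyond $f$, which has probability at most $ckj/w$. The expected number of changes is thus at most
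$$\sum_{j=1}^w\frac3j\min\{1,ckj/w\}=O(g).\tag{6}$$

The same backward analysis bounds the expected total size $F$ of the fans by $O((n/k)\log n)$. To build the history, locate each inserted point by the walk above, with binary search in each fan. This takes expected time $O(\log^2n)$ per point.

Then locate each inserted point in the table, and convert each facet of its fan into a cyclic interval of corner ranks by binary search. The expected time for the history and the intervals is $O((n/k)\log^2n)=O(n)$.

**Answering a batch.** Advance all queries together. In one pass, each unfinished query looks up its rank around the relevant point $a$. Radix sort the pairs (index of $a$, rank) together with the endpoints of all nonempty fan intervals, splitting any interval that wraps around. One scan then gives each query its next facet. The keys are polynomially bounded integers, so a pass with $b'$ queries costs $O(b'+F+\sqrt n)$.

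Stop after $\lceil\log n\rceil$ passes. By (6) and Markov's inequality, a given query is still unfinished with probability $O(g/\log n)$. Answer these queries by standard ray shooting in $C$. The expected total time is
$$O\big(bg+(\mathbb EF+\sqrt n)\log n\big)=O(bg+n/\log n).$$
The answers do not depend on the insertion order, so this bound also holds for batches chosen from earlier answers. ∎

### A.11 Proof of Lemma 7

Drop the superscript $\ell$. Properly color the planar graph of $G$ with six colors, in linear time. For each color $\gamma$, let $G^{(\gamma)}$ be the hull of $C_t$ and all ghosts except those that are vertices of $G$ of color $\gamma$.

Let $q$ be the ghost of $i$. First query $G$. If the returned facet does not have $q$ as a vertex, it is also a facet of $G_{-i}$, and we are done.

Otherwise let $\gamma$ be the color of $q$, and let $f$ be the facet of $G_{-i}$ met by the ray. The point $q$ is beyond $f$, since otherwise $f$ would be the facet returned for $G$. When $q$ is inserted into $G_{-i}$, each vertex of $f$ therefore either disappears or becomes adjacent to $q$. So no vertex of $f$ is omitted from $G^{(\gamma)}$. Thus $f\subseteq G^{(\gamma)}\subseteq G_{-i}$, and a query to $G^{(\gamma)}$ returns $f$. ∎

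### A.12 Proof of Proposition 2

By Markov's inequality, each training has expected time at most $2\tau$ with probability at least $1/2$. Among $\lceil\log(2n)\rceil$ trainings, one does so with probability at least $1-1/(2n)$.

Run every candidate on $O(\log^2n)$ fresh inputs. Each running time is at most $O(\log n)$ times its mean. By the multiplicative Chernoff bound, with probability at least $1-1/(2n)$ all empirical means are within a factor two of the true means. The empirical minimizer then has mean at most $8\tau$. ∎

### A.13 Proof of Theorem 1

Part (i) follows from the checker and the fallback. The fallback computes the hull and finds witnesses by ray shooting.

For part (ii), first average over one training. By the fallback, an event of probability $O(1/\log n)$ contributes only $O(n)$ to the expected time. We may therefore disregard three events:

- Lemma 1 or Lemma 2 fails.
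- A finite pool lacks a ghost for some internal node. Lemma 2(b) makes this exponentially unlikely in $n^{\varepsilon/4}$.
- $P$ is irregular, or so is one of the $2T$ inputs obtained by replacing the active points with their ghosts. By Lemma 3, each of these inputs has the law of $P$.

The clock increases the running time by at most a constant factor, so we bound the time without it.

**Rounds.** Let $A_t$ be the active set at the start of round $t$, and let $\Phi_t=\sum_{i\in A_t}(1+W(p_i))$. Theorem 2 holds conditionally on $p_i$. Together with (1), it gives
$$\sum_t\mathbb E\Phi_t\le6R\sum_i\mathbb E[1+W(p_i)]=O(n).\tag{7}$$
By Lemma 3, replacing the active points with ghosts leaves $\mathbb E\Phi_t$ unchanged.

A round needs at most 15 polytopes: those of Lemma 7, and $C_{t+1}$. To build one, apply Lemma 5 to the relevant ghosts or newly kept points outside $K$, and merge the result with $C_t$ by Chazelle's algorithm. Then preprocess it by Lemma 6.

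Run the walks of all active indices together, so that a round has $O(\log n)$ batches. Each active index and each move generates $O(1)$ queries, and a move takes $O(g)$ time in its tree. By (7), the expected time for all rounds, excluding resolutions, is
$$O\big(nT+gn+g\,\mathbb E[\text{number of moves}]\big).$$
The construction of $C_1$ by Lemma 5 also fits in this bound.

**Moves.** Moves start only at depths divisible by $g$. At most $1+X_i/g$ needed nodes on the path of $p_i$ have such depths. Theorems 3 and 4 give
$$g\,\mathbb E[\text{number of moves}]=O(gn+H^*).$$

**Resolutions.** Each resolution costs $O(\log n)$. There are three sources.

- Points outside their roots or in shallow leaves cost $o(n)$ in expectation, by Lemma 2(c).
- Reaching depth $\Lambda$ requires a move from depth $\Lambda-g$. By Theorem 3, this has probability at most $12R\Pr[X_i>\Lambda-g]=O(\mathbb EX_i/\Lambda)$. By Theorem 4, the total expected cost is $O((n+H^*)/\varepsilon)$.
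- Choose $T=O(\log\log n)$ so that $(5/6)^{\lfloor T/R\rfloor}\le1/\log n$. By Theorem 2, the indices active after round $T$ cost $O(n)$ in expectation.

**The certificate.** Apply Lemma 5 to all kept points, in expected time $O(gn)$. Every dismissed point lies in the resulting hull. For regular $P$, this hull is therefore $\operatorname{conv}(K\cup P)=\operatorname{conv}(P)$.

Each non-vertex is now known to lie in the hull of $O(1)$ other points, taken from the kept points, $V(K)$ and the origin. For kept points, Lemma 5 supplies them. For dismissed points, they are the origin and the vertices of the facets found at dismissal.

By ray shooting, express the origin and each vertex of $K$ as a convex combination of four vertices of $\operatorname{conv}(P)$. This takes $O(n+(n/k)\log n)$ time. Substitution and Carathéodory elimination then give each witness in constant time.

Adding these bounds gives expected time $O((n+H^*)/\varepsilon+n\log\log n)$ over training and input. Proposition 2 turns this into part (ii). The total number of training inputs is $O(n^{\varepsilon/2}\log^2n)\le n^\varepsilon$. ∎

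### A.14 Proof of Theorem 5

Take $2mn$ disjoint arcs of the moment curve $(x,x^2,x^3)$. Label them with the pairs $(i,j)\in[n]\times[2m]$ by a uniformly random bijection. A draw from $D_i$ chooses $j$ uniformly and then a uniform point of arc $(i,j)$. Every plane has measure zero, since it meets the curve in at most three points.

The hull is a cyclic polytope. All points are vertices, and the facets depend only on their order along the curve. That order is determined by the chosen labels, so $H^*\le n\log(2m)$.

Condition on the training inputs and their labels, on all coins, and on the labels of the new input. Call an index *fresh* if its new label did not occur in training, and let $N$ be the number of fresh indices. Each index is fresh with probability at least $1/2$, so $N\ge n/4$ with probability at least $1/3$.

Under this conditioning, the fresh indices occupy uniformly random distinct unseen arcs. Their relative order is therefore uniform among $N!$ possibilities.

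The facet list determines the order up to an automorphism of the cyclic polytope. An automorphism is determined by the image of one flag, so there are at most $12n$ of them. The conditional entropy of the output is thus at least
$$\mathbb E\log(N!)-\log(12n)=\Omega(n\log n).$$
As in Proposition 1, the expected number of tests is $\Omega(n\log n)$. By averaging, some fixed labeling of the arcs attains this bound. ∎
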